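\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\title{Asymptotic flocking for the Cucker-Smale model with linearly growing time delays: the critical slope for moving flocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with $N\ge3$ agents and an unbounded time delay $\tau$ such that $\tau'(t)\to q\in(0,1)$. The influence function is regular and comparable to $(1+r)^{-\beta}$ with $0\le\beta<1$, and it need not be monotone. For arbitrary initial positions, and arbitrary initial velocities in an open half-space, we prove that the velocities align, and that flocking occurs if $q<(N-2)/(N-1)$. For $\tau(t)=\tau_0+qt$, all such data flock if and only if $q\le(N-2)/(N-1)$. In this case the common velocity is asymptotically periodic in $\ln t$ and may have no limit. For unbounded smooth concave delays of sublinear growth, we prove flocking when the initial velocities are close to a nonzero vector.
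\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K25, 34K20, 92D50\\
\textbf{Keywords:} Cucker-Smale model, flocking, unbounded delay, pantograph equation

\section{Introduction}

The Cucker-Smale model \cite{CS} is a basic description of collective motion, in which each agent adjusts its velocity to those of the others with weights depending on their distances. The main question about it is whether the agents form a flock, that is, whether they align their velocities and stay at bounded distances. For a nonincreasing influence function, this happens for all initial data when the function is not integrable \cite{HL}.

Information needs time to travel, so it is natural to ask how outdated it can be before flocking is lost. Early results required conditions linking the size of the delay to the other data, see \cite{CH,CL,PT,DHK}. Delays of any size were treated by Haskovec \cite{H} for normalized weights, and by Rodriguez Cartabia \cite{RC} for the usual weights and a constant delay. Continelli \cite{C} extended the latter result to all bounded continuous delays and to nonmonotone influence functions. Networks and communication failures were then included in \cite{CCP1,CCP2}. In all these works the delay is bounded. For the model with finite propagation speed, the delays are also bounded along the flocking solutions obtained in \cite{HRC}.

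Unbounded delays are better understood for linear equations, see \cite{LLC} for consensus with constant coefficients. The works of de Bruijn \cite{dB} and of Kato and McLeod \cite{KM} show that, in this setting, scalar averaging equations can have solutions that oscillate forever. This is an obstruction to the method of \cite{RC,C}, which contracts the set of all velocities taken during a delay interval and so always yields a constant limit velocity.

In this paper we show that a moving group still flocks when the delay grows linearly in time, although a limit velocity may no longer exist. We also find the largest admissible slope. It is $(N-2)/(N-1)$, in every dimension and for every influence function in the class below. Thus, $N\ge3$ agents with a common forward direction can flock using, at time $t$, only information from time about $t/(N-1)$.

\medskip
Let $x_i(t),v_i(t)\in\R^d$, $i=1,\dots,N$, be the positions and velocities of the agents. As in \cite{C}, we consider the system
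\begin{equation}\label{cs}
\begin{cases}
x_i'(t)=v_i(t),\\[1mm]
v_i'(t)=\dfrac1{N-1}\displaystyle\sum_{j:j\ne i}\psi\big(|x_i(t)-x_j(t-\tau(t))|\big)\big(v_j(t-\tau(t))-v_i(t)\big),
\end{cases}\qquad t>0.
\end{equation}
The delay $\tau\in C^1([0,\infty))$ satisfies
\begin{equation}\label{delay}
\tau(t)>0,\qquad \tau'(t)<1,\qquad \lim_{t\to\infty}\tau'(t)=q\in[0,1).
\end{equation}
The influence function $\psi\in C^2([0,\infty))$ satisfies, for some $A\ge1$ and $\beta\in[0,1)$,
\begin{equation}\label{psi}
\psi(r)\ge A^{-1}(1+r)^{-\beta},\qquad |\psi^{(k)}(r)|\le A(1+r)^{-\beta-k},\quad k=0,1,2.
\end{equation}
No monotonicity is required. The classical function $K(1+r^2)^{-\beta/2}$ is included, and $\beta<1$ is the range in which unconditional flocking was proved in \cite{CS}. The initial data $x_i^0,v_i^0$ are continuous functions on $[-\tau(0),0]$. The method of steps gives a unique global solution. We set
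$$d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,\qquad \bar x(t):=\frac1N\sum_i x_i(t).$$

\begin{defn}
A solution of \eqref{cs} exhibits \emph{asymptotic flocking} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$. It is \emph{moving} if
\begin{equation}\label{moving}
\liminf_{t\to\infty}\frac{|\bar x(t)-\bar x(t-\tau(t))|}{\tau(t)}>0.
\end{equation}
\end{defn}

By Lemma \ref{hull} below, a solution is moving whenever its initial velocities lie in an open half-space, namely when there is a vector $e$ such that
\begin{equation}\label{half}
\langle v_i^0(s),e\rangle>0,\qquad \forall s\in[-\tau(0),0],\ \forall i=1,\dots,N.
\end{equation}
For $N\ge3$ and $q\in(0,1)$ we define
$$q_N:=\frac{N-2}{N-1},\qquad \gamma:=\frac{\ln(N-1)}{\ln\frac1{1-q}},$$
so that $\gamma>1$ if and only if $q<q_N$. Our main result needs no smallness of the data.

\begin{thm}\label{main}
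Let $N\ge3$, and assume \eqref{psi} and \eqref{delay} with $q\in(0,1)$. Then every moving solution of \eqref{cs}, and in particular every solution whose initial data satisfy \eqref{half}, obeys
\begin{equation}\label{rate}
d_V(t)=O(t^{-\theta})\quad\text{as }t\to\infty,\qquad\forall\,\theta<\min\{\gamma,2-\beta\}.
\end{equation}
If $q<q_N$, every such solution exhibits asymptotic flocking, and the relative positions $x_i(t)-x_j(t)$ converge.
\end{thm}

For affine delays, the next theorem decides the remaining slopes and describes the common motion.

\begin{thm}\label{sharp}
Let $N\ge3$, assume \eqref{psi}, and let $\tau(t)=\tau_0+qt$ with $\tau_0>0$ and $q\in(0,1)$.
\begin{enumerate}
\item[(i)] If $q\le q_N$, every moving solution exhibits asymptotic flocking.
\item[(ii)] If $q>q_N$, there are initial data satisfying \eqref{half} for which $\limsup_{t\to\infty}t^{\gamma-1}d_X(t)>0$. In particular, $d_X$ is unbounded.
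\item[(iii)] For every moving solution there is a continuous function $P:\R\to\R^d$, periodic with period $\ln\frac1{1-q}$, such that $v_i(t)-P(\ln t)\to0$ for all $i$. For some initial data satisfying \eqref{half}, $P$ is not constant.
\end{enumerate}
\end{thm}

Our argument for large data uses $q>0$. For sublinear delays, such as $(1+t)^\alpha$ with $0<\alpha<1$, we obtain only a local result.

\begin{thm}\label{sub}
Let $N\ge3$, and assume \eqref{psi} and \eqref{delay} with $q=0$. Suppose that $\tau$ is of class $C^2$, concave and unbounded. For every $R_0>0$ and $u\in\R^d\setminus\{0\}$ there is $\epsilon=\epsilon(N,\psi,\tau,R_0,u)>0$ such that, if
$$d_X(0)\le R_0,\qquad |v_i^0(s)-u|\le\epsilon\quad\text{for all }i,s,$$
then the solution exhibits asymptotic flocking, with $d_V(t)=O(1/\tau(t))$. If moreover $\int_0^\infty\tau^{2\beta-3}dt=\infty$, its velocities converge to a common constant.
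\end{thm}

\begin{oss}
If $\psi\equiv1$ and $\tau$ is affine, the differences $v_i-v_k$ solve a linear pantograph equation. In that case the exponent $\gamma$ and the periodicity in $\ln t$ come from \cite{KM}. The content of Theorems \ref{main} and \ref{sharp} is that the nonlinear system has the same threshold, for large data.

The mechanism is that a moving agent sees the others displaced backwards by a distance of order $\tau(t)$. Once the group is small compared with this distance, all weights are almost equal. The difficulty is to reach this regime, because an agent may sit at the delayed position of another one, and then the weights are far from equal. We show that, at large scales, staying in such a position costs a fixed fraction of the speed.
\end{oss}

\begin{oss}
The assumptions $N\ge3$, $\beta<1$ and \eqref{moving} cannot be removed from Theorem \ref{main}, see Remark \ref{examples}. The integral in Theorem \ref{sub} is a square-summability condition of the type introduced for scalar linear equations in \cite{dB}.
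\end{oss}

The paper is organized in the following way. Section 2 contains the auxiliary results, including the large-scale argument. Theorems \ref{main}, \ref{sharp} and \ref{sub} are proved in Sections 3, 4 and 5, respectively.

\section{Preliminaries}

In this section $N\ge3$, conditions \eqref{delay} and \eqref{psi} hold, and $\{(x_i,v_i)\}$ is a solution of \eqref{cs}. We write
$$g(t):=t-\tau(t),\qquad \kappa:=1-q,\qquad \mu:=\frac1{N-1}.$$
Then $g$ is increasing, $g'(t)\to\kappa$ and $g(t)/t\to\kappa$. If $q>0$, we have $\mu=\kappa^\gamma$. We abbreviate $f(g(t))$ to $f(g)$.

The first lemma is the analogue of \cite[Lemma 2.1]{C}.

\begin{lem}\label{hull}
Let $T\ge0$. For all $i$ and $t\ge g(T)$, the vector $v_i(t)$ belongs to the convex hull of $\{v_j(s):1\le j\le N,\ g(T)\le s\le T\}$.
\end{lem}
\begin{proof}
Fix $e\in\R^d$ and $\epsilon>0$, and let $M$ be the maximum of $\langle\cdot,e\rangle$ on this set. Suppose that $t>T$ is the first time at which some $\langle v_i(t),e\rangle$ equals $M+\epsilon(1+t-T)$. Then $\langle v_i'(t),e\rangle\ge\epsilon$, while \eqref{cs} gives $\langle v_i'(t),e\rangle\le0$. So there is no such time, and we let $\epsilon\to0$.
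\end{proof}

In particular, any bound $V$ on the initial speeds is valid for all times. The following comparison principle is of Halanay type \cite{Hal}.

\begin{lem}\label{comp}
Let $u_1,\dots,u_n$ be vector functions, continuous on $[g(T),T_1]$ and differentiable on $(T,T_1]$, where they satisfy
\begin{equation}\label{relax}
u_l'=\alpha_l(F_l-u_l),\qquad |F_l|\le\rho\max_m|u_m(g)|+f,
\end{equation}
with functions $\alpha_l>0$, $f\ge0$ and a constant $\rho\ge0$.
\begin{enumerate}
\item[(a)] Let $B>0$ be of class $C^1$. If, for all $l$, we have $|u_l|\le B$ on $[g(T),T]$ and $B'/\alpha_l+B>\rho B(g)+f$ on $(T,T_1]$, then $|u_l|\le B$ on $[g(T),T_1]$.
\item[(b)] Let $\theta>0$, $\rho<\kappa^\theta$ and $\alpha_l(t)\ge ct^{-\beta}$ with $c>0$. There are $C$ and $T_*$, depending only on $\theta,\rho,c,\beta,\tau$, with the following property. If $T\ge T_*$, $|u_l|\le S$ on $[g(T),T]$ and $f(t)\le f_0(t/T)^{-\theta}$, then
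$$|u_l(t)|\le(S+Cf_0)(t/T)^{-\theta},\qquad\forall t\in[g(T),T_1].$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\epsilon>0$. At a first time $t>T$ at which some $|u_l|$ equals $(1+\epsilon)B$, we would have
$$(1+\epsilon)B'\le|u_l|'\le(1+\epsilon)\alpha_l\big(\rho B(g)+f-B\big)<(1+\epsilon)B'.$$

(b) We may assume $f_0>0$. For $B=(S+Cf_0)(t/T)^{-\theta}$ and large $t$,
$$\frac{B'}{\alpha_l}+B-\rho B(g)=B\Big(1-\frac{\theta}{t\alpha_l}-\rho\Big(\frac t{g(t)}\Big)^{\theta}\Big)\ge\frac{1-\rho\kappa^{-\theta}}2\,B,$$
since $t\alpha_l\ge ct^{1-\beta}$. Thus (a) applies if $C$ is large.
\end{proof}

\begin{defn}
For $i\ne j$ and $t\ge0$ we set
\begin{gather*}
z_{ij}:=x_j(g)-x_i,\qquad \psi_{ij}:=\psi(|z_{ij}|),\qquad \lambda_i:=\mu\sum_{j:j\ne i}\psi_{ij},\qquad p_{ij}:=\frac{\mu\psi_{ij}}{\lambda_i},\\
z:=\bar x(g)-\bar x,\qquad \lambda:=\psi(|z|),\qquad Y:=d_X+d_X(g),\qquad h:=\max_{i\ne j}|v_j(g)-v_i|.
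\end{gather*}
\end{defn}
Then $\sum_{j\ne i}p_{ij}=1$, and the velocity equation reads
\begin{equation}\label{avg}
\frac{v_i'}{\lambda_i}=\sum_{j:j\ne i}p_{ij}v_j(g)-v_i.
\end{equation}

\begin{lem}\label{weights}
Let $c_0>0$. There is $C=C(N,\psi,V,c_0)$ such that, at every time at which
$$g>0,\qquad\tau\ge1,\qquad |z|\ge c_0\tau,\qquad Y\le c_0\tau/2,$$
the numbers $\lambda,\lambda_i,\psi_{ij}$ lie between $C^{-1}\tau^{-\beta}$ and $C\tau^{-\beta}$, and
\begin{gather}
|\psi_{ij}-\lambda|\le C\lambda\frac Y\tau,\qquad |\lambda'|+|\psi_{ij}'|\le C\lambda\frac{h+|\tau'|}{\tau},\label{w1}\\
h\le d_V(g)+C\tau^\beta\max_i|v_i'|.\label{w2}
\end{gather}
Moreover, every difference $w=v_i-v_k$ satisfies
\begin{equation}\label{diff}
w'=\lambda\big(-\mu w(g)-w+r\big),\qquad |r|\le C\,\frac{Yh}\tau.
\end{equation}
\end{lem}
\begin{proof}
We have $|z_{ij}-z|\le Y$ and $|z|\le V\tau$. So all points of the segment joining $z$ to $z_{ij}$ have norm between $c_0\tau/2$ and $(V+c_0)\tau$. Also
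$$z_{ij}'=v_j(g)-v_i-\tau'v_j(g),$$
and $z$ is the average of the $z_{ij}$. Hence $|z_{ij}'|,|z'|\le h+V|\tau'|$. The bounds on the weights and \eqref{w1} now follow from \eqref{psi}, and \eqref{w2} follows from \eqref{avg}. Finally, by \eqref{w1},
$$\Big|v_i'-\lambda\Big(\mu\sum_{j:j\ne i}v_j(g)-v_i\Big)\Big|\le C\lambda\frac{Yh}\tau.$$
Combining this with the same estimate for $k$ gives \eqref{diff}.
\end{proof}

The next lemma is the key to large data. It holds for all solutions, moving or not.

\begin{lem}\label{blow}
If $q\in(0,1)$, then
$$\liminf_{R\to\infty}\ \frac1R\max_{0\le t\le R}d_X(t)=0.$$
\end{lem}
\begin{proof}
The functions $X_i^R(s):=x_i(Rs)/R$ are $V$-Lipschitz on $[0,\infty)$. Let $\mathcal B$ be the set of all locally uniform limits $X=(X_1,\dots,X_N)$ of $X^{R_n}$ along sequences $R_n\to\infty$. This set is nonempty, compact, and invariant under the rescalings $X\mapsto X(a\,\cdot)/a$, $a>0$. Its elements vanish at $s=0$.

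\smallskip
\emph{Step 1.} Let $X\in\mathcal B$ and $U_i:=X_i'$. We claim that, for each $i$ and almost every $s>0$, one of the following holds:
\begin{align}
&U_i(s)\text{ is a convex combination of all the }U_j(\kappa s),\ j\ne i,\text{ with positive coefficients};\label{altA}\\
&U_i(s)=\kappa\,U_j(\kappa s)\text{ for some }j\ne i.\label{altB}
\end{align}
Let $X^{R_n}\to X$ and set $Z_{ij}(s):=X_j(\kappa s)-X_i(s)$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus \eqref{altB} holds at almost every $s$ at which $Z_{ij}(s)=0$ for some $j\ne i$.

It remains to prove \eqref{altA} almost everywhere on each compact interval $J\subset(0,\infty)$ on which none of the $Z_{ij}$, $j\ne i$, vanishes. On $J$ we have $z_{ij}(R_ns)/R_n\to Z_{ij}(s)$ uniformly. By \eqref{psi}, for large $n$ the functions
$$\alpha_j^n(s):=R_n^\beta\,\psi_{ij}(R_ns)$$
are equi-Lipschitz on $J$ and lie between two positive constants. Along a subsequence, they converge uniformly to positive functions $\alpha_j$.

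Next, $v_i(R_ns)\to U_i(s)$ weakly-$*$ in $L^\infty(J)$. Similarly, $g'(R_ns)v_j(g(R_ns))$ is the derivative of $x_j(g(R_ns))/R_n$, so it converges weakly-$*$ to $\kappa U_j(\kappa s)$. Since $g'(R_ns)\to\kappa$ uniformly on $J$, we get $v_j(g(R_ns))\to U_j(\kappa s)$ weakly-$*$. Equation \eqref{cs} gives
$$R_n^{\beta-1}\frac d{ds}\big[v_i(R_ns)\big]=\mu\sum_{j:j\ne i}\alpha_j^n(s)\big(v_j(g(R_ns))-v_i(R_ns)\big).$$
As $\beta<1$, the left-hand side tends to zero in distributions. Therefore $\sum_{j\ne i}\alpha_j(s)(U_j(\kappa s)-U_i(s))=0$ almost everywhere on $J$, which is \eqref{altA}.

\smallskip
\emph{Step 2.} Set $M(s):=\max_i|U_i(s)|$. By Step 1, $M(s)\le M(\kappa s)$ almost everywhere. The functional
$$X\mapsto\int_\kappa^1M(s)\,ds$$
is lower semicontinuous on $\mathcal B$, because its integrand is a convex function of $X'$. Let $X$ be a minimizer. For each integer $k\ge1$, the function $\kappa^kX(\kappa^{-k}\cdot)$ belongs to $\mathcal B$, and so
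$$\int_\kappa^1M(\kappa^{-k}s)\,ds\ge\int_\kappa^1M(s)\,ds.$$
Since $M(\kappa^{-k}s)\le M(s)$, the two integrands coincide almost everywhere. Hence $M(s)=M(\kappa s)$ for almost every $s>1$.

\smallskip
\emph{Step 3.} For this minimizer and almost every $s>1/\kappa$, we have $M(s)=M(\kappa s)=M(\kappa^2s)$, and the alternative of Step 1 holds at $s$ and at $\kappa s$ for all agents. We show that the vectors $U_k(\kappa^2s)$, $k=1,\dots,N$, are equal.

This is clear if $M(s)=0$. Otherwise, choose $i$ with $|U_i(s)|=M(s)$. Since $\kappa<1$, \eqref{altB} is impossible. Then \eqref{altA} and the strict convexity of Euclidean balls give $U_j(\kappa s)=U_i(s)$ for all $j\ne i$. Each such $j$ has maximal speed at time $\kappa s$, so the same argument gives $U_k(\kappa^2s)=U_i(s)$ for all $k\ne j$. As $N\ge3$, there are at least two choices of $j$, and every $k$ is covered.

Thus the differences $X_i-X_k$ are constant on $[\kappa,\infty)$, and so they are bounded by $2V$ on $[0,\infty)$. If $X^{R_n}\to X$, it follows that, for every $\Lambda>0$,
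$$\limsup_{n\to\infty}\frac1{\Lambda R_n}\max_{0\le t\le\Lambda R_n}d_X(t)\le\frac{2V}\Lambda.$$
This proves the lemma.
\end{proof}

We now estimate the solution while the group is small compared with the delay.

\begin{lem}\label{local}
Let $q\in(0,1)$, $c_0>0$, $0<\sigma<1-\beta$ and $0<b<\min\{\gamma,1\}$. There are $\delta\in(0,1)$, $C$ and $T_*$, depending only on $N,\psi,\tau,V,c_0,\sigma,b$, with the following property. Suppose that $T_*\le T<T_1$ and
\begin{equation}\label{boot}
|z(t)|\ge c_0\tau(t),\qquad d_X(t)\le\delta t,\qquad\forall t\in[g(T),T_1].
\end{equation}
Set
$$G(T):=T^{\beta-1}+T^\beta\max_{[g(T),T]}\max_i|v_i'|,\qquad S(T):=\max_{[g(T),T]}\Big(d_V+\frac{d_X}T\Big).$$
Then, for $t\in[g(T),T_1]$,
\begin{equation}\label{acc}
t^\beta\max_i|v_i'(t)|\le C\,G(T)\,(t/T)^{-\sigma}.
\end{equation}
If in addition $G(T)\le\delta$, then on the same interval
\begin{equation}\label{dec}
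d_V(t)+\frac{d_X(t)}t\le C\,S(T)\,(t/T)^{-b}.
\end{equation}
\end{lem}
\begin{proof}
Since $\tau(t)/t\to q$, Lemma \ref{weights} applies on $[T,T_1]$ if $\delta$ is small and $T_*$ is large. The constants $C$ below do not depend on $\delta$. Differentiating \eqref{cs}, we find $v_i''=\lambda_i(F_i-v_i')$, where
$$F_i=g'\sum_{j:j\ne i}p_{ij}v_j'(g)+\frac\mu{\lambda_i}\sum_{j:j\ne i}\psi_{ij}'\,(v_j(g)-v_i).$$
Let $\theta:=\beta+\sigma<1$ and fix $\rho\in(\kappa,\kappa^\theta)$. For $T_*$ large, \eqref{w1} gives $|F_i|\le\rho\max_j|v_j'(g)|+C/t$. Lemma \ref{comp}(b), with $f_0=C/T$, yields \eqref{acc}.

Now assume $G(T)\le\delta$. Write $S=S(T)$ and let $H$ be the maximum of $(t/T)^bd_V(t)$ on $[g(T),T_1]$. For $t\in[T,T_1]$,
\begin{equation}\label{Yb}
Y(t)\le2ST+2\int_T^td_V(s)\,ds\le C(S+H)\,t\,(t/T)^{-b}.
\end{equation}
By \eqref{w2}, \eqref{boot}, \eqref{acc} and \eqref{Yb}, the remainder in \eqref{diff} satisfies
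$$|r|\le C\delta\,d_V(g)+C\delta(S+H)(t/T)^{-b}.$$
As $\mu=\kappa^\gamma<\kappa^b$, we can fix $\rho_1\in(\mu,\kappa^b)$ and take $\delta$ so small that $\mu+C\delta\le\rho_1$. Lemma \ref{comp}(b), applied to the family of all differences $v_i-v_k$, gives $H\le S+C\delta(S+H)$. For small $\delta$ we get $H\le3S$, and \eqref{dec} follows from \eqref{Yb}.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
By \eqref{moving}, there is $c_0>0$ such that $|z(t)|\ge c_0\tau(t)$ for all large $t$. Fix $\sigma$ and $b$ as in Lemma \ref{local}, and let $\delta$ be given by that lemma. By Lemma \ref{blow}, there is a sequence $R_n\to\infty$ with
\begin{equation}\label{seq}
\max_{0\le t\le R_n}d_X(t)=o(R_n).
\end{equation}
Let $\Lambda>2/\kappa$ be a constant to be chosen, and put $T_0:=R_n/\Lambda^2$ and $T:=R_n/\Lambda$. For large $n$ we have $g(T)\ge T_0$. Moreover, by \eqref{seq}, condition \eqref{boot} and the hypotheses of Lemma \ref{weights} hold on $[g(T_0),R_n]$.

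Since $|v_i'|\le2V\lambda_i$, Lemma \ref{weights} gives $G(T_0)\le C$. Applying \eqref{acc} from time $T_0$, we obtain
$$G(T)\le T^{\beta-1}+C\Lambda^{-\sigma},$$
with $C$ independent of $\Lambda$ and $n$. So $G(T)\le\delta$ if first $\Lambda$ and then $n$ are large. Also $S(T)\le2V+1$.

Let $T_1$ be the supremum of the times $t_1$ such that $d_X(t)\le\delta t$ on $[g(T),t_1]$. Then $T_1\ge R_n=\Lambda T$. If $T_1$ were finite, \eqref{dec} would give
$$\delta=\frac{d_X(T_1)}{T_1}\le C(2V+1)\Lambda^{-b},$$
which is false for large $\Lambda$. Hence $T_1=\infty$. We have proved that
\begin{equation}\label{global}
d_V(t)+\frac{d_X(t)}t=O(t^{-b}),\qquad t^\beta\max_i|v_i'(t)|=O(t^{-\sigma}),
\end{equation}
for all $b<\min\{\gamma,1\}$ and $\sigma<1-\beta$. If $\gamma\le1$, this is \eqref{rate}.

Suppose that $\gamma>1$, that is, $q<q_N$. By \eqref{w2} and \eqref{global}, the remainder in \eqref{diff} satisfies
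\begin{equation}\label{rem}
|r(t)|\le o(1)\,d_V(g(t))+C\,Y(t)\,t^{-1-\sigma}.
\end{equation}
Choose $b$ with $b+\sigma>1$. The last term in \eqref{rem} is $O(t^{-b-\sigma})$. Thus Lemma \ref{comp}(b), with $1<\theta<\min\{\gamma,b+\sigma\}$ and $\rho\in(\mu,\kappa^\theta)$, gives $d_V=O(t^{-\theta})$. So $d_V$ is integrable, the relative positions converge, and the solution flocks.

Since $Y$ is now bounded, the last term in \eqref{rem} is $O(t^{-1-\sigma})$. A second application of Lemma \ref{comp}(b) gives $d_V=O(t^{-\theta})$ for every $\theta<\min\{\gamma,1+\sigma\}$. As $\sigma<1-\beta$ is arbitrary, \eqref{rate} follows.
\end{proof}

\section{Proof of Theorem \ref{sharp}}

In this section we translate time by $t_0:=\tau_0/q$. Then $\tau(t)=qt$, $g(t)=\kappa t$, and the initial data are given on $[\kappa t_0,t_0]$. The preceding proofs are not affected by this translation.

\begin{lem}\label{dense}
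Let $\nu\ne0$ and $T=\kappa^{-n}t_0$ with $n\in\mathbb N$. The restrictions to $[\kappa T,T]$ of the scalar solutions of
\begin{equation}\label{lin}
\omega'(t)=\psi(qt)\big(\nu\omega(\kappa t)-\omega(t)\big),\qquad t>t_0,
\end{equation}
with continuous initial data, are dense in $C([\kappa T,T])$.
\end{lem}
\begin{proof}
For $t_1\ge t_0$, the map sending a history on $[\kappa t_1,t_1]$ to the solution on $[t_1,t_1/\kappa]$ is continuous. So it suffices to show that each of these maps has dense range. Given $\zeta\in C^1([t_1,t_1/\kappa])$, define a history $\varphi$ by
$$\nu\varphi(\kappa t)=\zeta(t)+\frac{\zeta'(t)}{\psi(qt)}.$$
Modify $\varphi$ on a short interval ending at $t_1$, keeping it continuous and uniformly bounded, so that $\varphi(t_1)=\zeta(t_1)$. By variation of constants, the corresponding solution tends uniformly to $\zeta$ as that interval shrinks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
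\emph{Step 1: the critical slope.} By Theorem \ref{main}, to prove (i) we only need to consider $q=q_N$, so that $\mu=\kappa$ and $\gamma=1$. In \eqref{global}, choose $\sigma\le b$ with $\eta:=b+\sigma-1>0$. By \eqref{w2}, $h=O(t^{-\sigma})$. Let $y=x_i-x_k$ and $w=y'$. From \eqref{diff} and \eqref{w1},
$$\Big(y+y(g)+\frac w\lambda\Big)'=r-\frac{\lambda'}{\lambda^2}\,w=O(t^{-b-\sigma})+O(t^{\beta-1-b})=O(t^{-1-\eta}).$$
Also $w/\lambda=O(t^{\beta-b})=O(t^{-\eta})$. Hence $y(t)+y(\kappa t)=2y_\infty+O(t^{-\eta})$ for some vector $y_\infty$, and so
$$|y(t)-y_\infty|\le|y(\kappa t)-y_\infty|+Ct^{-\eta}$$
for large $t$. Iterating and summing a geometric series, we see that $y$ is bounded. This proves (i).

\smallskip
\emph{Step 2: the periodic profile.} For any $q\in(0,1)$ and any moving solution, \eqref{w2} and \eqref{global} give
$$|v_1(t)-v_1(\kappa t)|\le h(t)+d_V(\kappa t)=O(t^{-\eta})$$
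for some $\eta>0$. Thus $P(s):=\lim_{k\to\infty}v_1(\kappa^{-k}\exp s)$ exists locally uniformly, has period $\ln(1/\kappa)$, and satisfies $v_1(t)-P(\ln t)\to0$. Since $d_V\to0$, the same holds for every $v_i$. As $P$ is uniformly continuous, this also holds in the original time variable.

\smallskip
\emph{Step 3: a test function.} Fix $\chi\in C_c^1((\kappa,1))$ with $\int\chi=0$ and $\max|\chi|=1$, and put $m:=\int\chi^2\in(0,1)$. For a scalar function $w$, set
$$I(R):=\int_\kappa^1w(Rs)\chi(s)\,ds.$$
Suppose that $w'=\lambda(\nu w(g)-w+r)$ on $[\kappa R,R]$, with $\lambda\ge C^{-1}t^{-\beta}$ and $|\lambda'|\le C\lambda/t$. We write the equation as $w-\nu w(g)=r-w'/\lambda$ and integrate the last term by parts. This gives
\begin{equation}\label{rec}
|I(R)-\nu I(\kappa R)|\le\max_{[\kappa R,R]}|r|+CR^{\beta-1}\max_{[\kappa R,R]}|w|.
\end{equation}

In the next two steps we make our choices in the following order. First we take a large $T=\kappa^{-n}t_0$ and set $R_k:=\kappa^{-k}T$. Then, by Lemma \ref{dense}, we take a solution of \eqref{lin} with $|\omega(Ts)-\chi(s)|\le m/2$ on $[\kappa,1]$, so that
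\begin{equation}\label{om}
\max_{[\kappa T,T]}|\omega|\le2,\qquad\int_\kappa^1\omega(Ts)\chi(s)\,ds\ge\frac m2.
\end{equation}
Finally we take a small $\epsilon>0$. Given a unit vector $e$, we call an agent \emph{unperturbed} if its initial datum is $x(t)=te$, and \emph{perturbed} if it is
$$x(t)=\Big(t+\epsilon\int_T^t\omega(s)\,ds\Big)e.$$
In both cases $v=x'$. For small $\epsilon$, condition \eqref{half} holds and we can use $V=2$ and $c_0=1/2$. Hence the constants $C$ below do not depend on $T$, $\omega$ or $\epsilon$.

By Lemma \ref{hull}, on $[\kappa t_0,T]$ all velocities are $e+O(\epsilon)$ and all positions are $te+O(\epsilon)$ as $\epsilon\to0$. Therefore
\begin{equation}\label{close}
\psi_{ij}(t)=\psi(qt)+O(\epsilon)\quad\text{on }[t_0,T].
\end{equation}

\smallskip
\emph{Step 4: a nonconstant profile.} Take $\nu=1$ and perturb all agents. By uniqueness they coincide for all times, and $w:=\langle v_1,e\rangle-1$ solves $w'=\lambda(w(g)-w)$. By \eqref{close}, $w/\epsilon\to\omega$ uniformly on $[\kappa t_0,T]$. For small $\epsilon$, \eqref{om} and Lemma \ref{hull} then give $I(T)\ge\epsilon m/3$ and $|w|\le3\epsilon$ on $[\kappa T,\infty)$. From \eqref{rec},
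$$I(R_k)\ge\frac{\epsilon m}3-C\epsilon\sum_{j\ge1}R_j^{\beta-1}\ge\frac{\epsilon m}6,\qquad\forall k\ge0,$$
provided $T$ is large. Since $\int\chi=0$, the function $w$ has no limit. This completes the proof of (iii).

\smallskip
\emph{Step 5: supercritical slopes.} Let $q>q_N$, so that $0<\gamma<1$. Fix $\sigma\in(0,1-\beta)$ and $b$ with $\sigma\le b<\gamma<b+\sigma$. Take $\nu=-\mu$ and perturb only the first agent. The other agents coincide for all times, and the motion takes place on the line $\R e$.

Set $y:=\langle x_1-x_2,e\rangle$ and $w:=y'$. By \eqref{close}, on $[t_0,T]$ the function $w$ solves \eqref{lin} up to an error $O(\epsilon^2)$. Hence $w/\epsilon\to\omega$ and $y/\epsilon\to\int_T^t\omega$ uniformly on $[\kappa t_0,T]$. For small $\epsilon\le T^{\beta-1}$ we get
$$I(T)\ge\frac{\epsilon m}3,\qquad S(T)\le6\epsilon,\qquad G(T)\le2T^{\beta-1}\le\delta.$$
As long as \eqref{boot} holds, \eqref{dec} gives $d_X(t)/t\le C\epsilon<\delta$. So \eqref{boot}, \eqref{acc} and \eqref{dec} hold for all $t\ge\kappa T$. Together with \eqref{w2} and \eqref{diff}, they imply
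$$|r(t)|+t^{\beta-1}|w(t)|\le C\epsilon\,T^{\beta-1}(t/T)^{-b-\sigma},\qquad\forall t\ge T.$$
Since $\mu=\kappa^\gamma$, estimate \eqref{rec} yields, for $T$ large,
$$\mu^{-k}|I(R_k)|\ge\frac{\epsilon m}3-C\epsilon\,T^{\beta-1}\sum_{j\ge1}\kappa^{j(b+\sigma-\gamma)}\ge\frac{\epsilon m}6,\qquad\forall k\ge0.$$
On the other hand, $R\,I(R)=-\int_\kappa^1y(Rs)\chi'(s)\,ds$. As $\mu^k=(R_k/T)^{-\gamma}$, the maximum of $d_X$ on $[\kappa R_k,R_k]$ is at least a positive constant times $R_k^{1-\gamma}$. This proves (ii).
\end{proof}

\begin{oss}\label{examples}
The following examples, valid for every $q\in(0,1)$, show the role of the other assumptions in Theorem \ref{main}.

\smallskip
(a) \emph{A solution that is not moving may fail to flock.} Let $N=4$ and $\beta\in(0,1)$. Define
$$\Theta(\alpha,n):=(\kappa^{\alpha-1}-1)(1-\kappa^\alpha)^{-n}-2(\kappa^{\alpha-1}+1)(1+\kappa^\alpha)^{-n}.$$
Since $\Theta(0^+,\beta)=+\infty$ and $\Theta(1,\beta)<0$, there is $\alpha\in(0,1)$ with $\Theta(\alpha,\beta)=0$. Then $\Theta(\alpha,1/\alpha)>0$, because $1/\alpha>\beta$. Choose a positive $\psi\in C^2$ such that
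$$\psi(r)=r^{-\beta}-\frac{3(1-\alpha)}{\Theta(\alpha,1/\alpha)}\,r^{-1/\alpha}\quad\text{for large }r.$$
It satisfies \eqref{psi}. Substitution shows that, for large $\tau_0$, the functions $x_1=x_2=t^\alpha e$ and $x_3=x_4=-t^\alpha e$ solve \eqref{cs}.

\smallskip
(b) \emph{The exponent $\beta=1$ cannot be included.} Let $d=2$ and let $\psi$ satisfy \eqref{psi} with $\beta=1$. By symmetry there are solutions with $x_{1,2}=(ct,\pm y(t))$ and $x_i=(ct,0)$ for $i\ge3$, where $c>0$. Since $|z_{ij}|\ge cqt$, the function $w=y'$ satisfies
$$|w'(t)|\le\frac{A}{cqt}\big(|w(t)|+|w(\kappa t)|\big).$$
Take $w\equiv1$ initially. As long as $t^{1/2}w$ is nondecreasing, we have $0<w(\kappa t)\le\kappa^{-1/2}w(t)$, and so $(t^{1/2}w)'>0$ if $c$ is large. Hence $t^{1/2}w$ increases forever and $y$ is unbounded.

\smallskip
(c) \emph{Two agents need not align.} Let $N=d=2$, assume \eqref{psi}, and consider solutions $x_{1,2}=(t,\pm y(t))$. Then $w=y'$ solves $w'=\psi_{12}(-w(g)-w)$, and $|z_{12}|$ is comparable to $t$. The argument of Step 4, with $\nu=-1$, initial datum $y=\epsilon\int_T^t\omega$ and $\psi_{12}$ in place of $\lambda$, gives $|I(R_k)|\ge\epsilon m/6$ for all $k$. So $d_V$ does not tend to zero.
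\end{oss}

\section{Proof of Theorem \ref{sub}}

For sublinear delays we do not show that $d_V$ is integrable. Instead, we bound the positions by an energy estimate and an integration by parts.

\begin{proof}
We may assume $R_0\ge1$ and $\epsilon\le\min\{1,|u|/2\}$. By Lemma \ref{hull}, $|v_i(t)-u|\le\epsilon$ for all times, so we can use $V=2|u|$ and $c_0=|u|/2$. The constants $C$ depend only on $N,\psi,u,R_0$. We first choose a large time $T$, and then $\epsilon$ small depending on $T$.

The function $\tau'$ is nonnegative and nonincreasing. For $T$ large we have $g(T)>0$, $\tau(g(T))\ge1$ and $\tau'\le1/10$ on $[g(T),\infty)$. Using also concavity, we get
\begin{equation}\label{conc}
g'(t)\ge\tfrac9{10},\qquad\tfrac9{10}\tau(t)\le\tau(g(t))\le g'(t)\tau(t),\qquad\forall t\ge T.
\end{equation}
Set $L:=\tau^{1-\beta}$, and let $D(t)$ be the diameter of $\{v_j(s):1\le j\le N,\ g(t)\le s\le t\}$. The function $D$ is continuous and, by Lemma \ref{hull}, nonincreasing. We have $h\le D\le2\epsilon$ and
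\begin{equation}\label{tail}
\int_T^\infty\frac{\tau'}{L\tau}\,dt\le\frac C{L(T)}.
\end{equation}

For small $\epsilon$, $d_X\le2R_0$ on $[0,T]$. Suppose that $d_X\le20R_0$ on $[0,T_1]$ for some $T_1>T$. We shall prove that $d_X\le17R_0$ on that interval, with $T$ and $\epsilon$ independent of $T_1$. For $T$ large, Lemma \ref{weights} applies on $[T,T_1]$ with $Y\le40R_0$. In particular,
\begin{equation}\label{pij}
|r|\le\frac{Ch}\tau,\qquad|p_{ij}-\mu|\le\frac C\tau\le\frac\mu2.
\end{equation}

\smallskip
\emph{Step 1: the relative velocities.} Let $B=B_0/\tau$ with $B_0>0$ constant. By \eqref{conc} and $\mu\le1/2$, we have $B'/\lambda+B-\mu B(g)\ge B/4$ for $T$ large. So Lemma \ref{comp}(a) applies to \eqref{diff} with $B_0=C\epsilon\tau(T)$. For small $\epsilon$ it gives
\begin{equation}\label{sup}
d_V\le1/\tau\quad\text{on }[g(T),T_1].
\end{equation}

Let $[s_0,s_1]\subset[T,T_1]$ and $w=v_i-v_k$. Almost everywhere,
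$$|w|'\le\lambda\big(\mu|w(g)|-|w|+Ch/\tau\big).$$
We multiply by $1/(\lambda L)$ and integrate by parts. By \eqref{w1} and \eqref{conc}, for $T$ large,
$$\Big(\frac1{\lambda L}\Big)'\le\frac1{10L},\qquad\mu\int_{s_0}^{s_1}\frac{|w(g)|}L\,dt\le\frac59\int_{g(s_0)}^{s_1}\frac{|w|}L\,dt.$$
Since $\frac1{10}+\frac59<1$ and $|w|\le D(s_0)$ on $[g(s_0),s_0]$, summing over all pairs we obtain
\begin{equation}\label{L1}
\int_{s_0}^{s_1}\frac{d_V+d_V(g)}L\,dt\le C\tau(s_0)^\beta D(s_0)+C\int_{s_0}^{s_1}\frac h{L\tau}\,dt.
\end{equation}

\smallskip
\emph{Step 2: an energy estimate.} Suppose that $D_*:=D(s_0)>0$ and $D(s_1)\ge D_*/2$. Set
$$\mathcal H:=\int_{s_0}^{s_1}\frac{h^2}\tau\,dt,\qquad\mathcal J:=\int_{s_0}^{s_1}\frac{dt}{L^2\tau},\qquad\text{so that}\qquad\int_{s_0}^{s_1}\frac h{L\tau}\,dt\le\sqrt{\mathcal H\mathcal J}.$$
We claim that
\begin{equation}\label{HJ}
\mathcal H\le CD_*^2,\qquad\mathcal J\le C.
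\end{equation}

Let $E_i:=|v_i-v_1(s_0)|^2$ and $E:=\sum_iE_i$. Then $E_i\le D_*^2$ on $[g(s_0),\infty)$, and \eqref{avg} gives
$$\frac{E_i'}{\lambda_i}=\sum_{j:j\ne i}p_{ij}\big(E_j(g)-E_i-|v_j(g)-v_i|^2\big).$$
We have $\sum_{j\ne i}(p_{ij}-\mu)=0$ and $|E_j(g)-E_k(g)|\le2D_*d_V(g)$. Summing over $i$ and using \eqref{pij}, we get
$$\frac\mu2\,\frac{h^2}\tau\le\frac{E(g)-E}\tau-\sum_i\frac{E_i'}{\lambda_i\tau}+CD_*\frac{d_V(g)}{\tau^2}.$$
We integrate over $[s_0,s_1]$ and bound the three terms on the right.
\begin{itemize}
\item By \eqref{conc}, $1/\tau\le g'/\tau(g)$. So the first term contributes at most $\int_{g(s_0)}^{s_0}E/\tau\,dt\le CD_*^2$.
\item By \eqref{w1}, $|(1/(\lambda_i\tau))'|\le C(h+\tau')/(L\tau)$. Integrating by parts and using \eqref{tail}, the second term contributes at most $CD_*^2(1+\sqrt{\mathcal H\mathcal J})$.
\item Since $\tau^{-2}\le\tau(s_0)^{-1-\beta}/L$, by \eqref{L1} the third term contributes at most $CD_*(D_*+\sqrt{\mathcal H\mathcal J})/\tau(s_0)$.
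\end{itemize}
Therefore
\begin{equation}\label{energy}
\mathcal H\le CD_*^2+C\Big(\epsilon+\frac1{\tau(T)}\Big)D_*\sqrt{\mathcal H\mathcal J}.
\end{equation}

Any two agents observe a common third one, so $d_V\le2h$. Also $|v_i'|\le C\tau^{-\beta}h$. Hence, if $s_0\le g(t)<t\le s_1$,
$$\frac{D_*}2\le D(t)\le\min_{[g(t),t]}d_V+2\int_{g(t)}^t\max_i|v_i'|\,ds\le C\tau(t)^{-\beta}\int_{g(t)}^th\,ds.$$
By the Cauchy-Schwarz inequality,
$$\frac{D_*^2}{L(t)^2\tau(t)}\le\frac C{\tau(t)^2}\int_{g(t)}^th^2\,ds.$$
We integrate in $t$, using Fubini's theorem and \eqref{conc}. The remaining times, those with $g(t)<s_0$, contribute at most $C$ to $\mathcal J$. We obtain
\begin{equation}\label{poin}
D_*^2\mathcal J\le C(\mathcal H+D_*^2).
\end{equation}
Thus $D_*\sqrt{\mathcal H\mathcal J}\le C(\mathcal H+D_*^2)$. For $T$ large and $\epsilon$ small, \eqref{energy} and \eqref{poin} now give \eqref{HJ}.

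By \eqref{HJ}, the integral of $h/(L\tau)$ over $[s_0,s_1]$ is at most $CD(s_0)$. We divide $[T,T_1]$ at the successive times at which $D$ halves, noting that $h=0$ wherever $D=0$. Summing a geometric series and then using \eqref{L1}, we find
\begin{equation}\label{sum}
\int_T^{T_1}\frac h{L\tau}\,dt\le C\epsilon,\qquad\int_T^{T_1}\frac{d_V+d_V(g)}L\,dt\le C\epsilon\,\tau(T)^\beta.
\end{equation}

\smallskip
\emph{Step 3: the relative positions.} Let $y=x_i-x_k$, $w=y'$ and $\ell:=1/\lambda_i-1/\lambda_k$. From \eqref{avg} and \eqref{pij},
\begin{equation}\label{nf}
\Big|w+\mu w(g)+\frac{w'}{\lambda_i}+\ell\,v_k'\Big|\le C\,\frac{d_V(g)}\tau.
\end{equation}
On the segment joining $z$ to $z_{ij}$, the Hessian of $\psi(|\cdot|)$ is bounded by $C\tau^{-\beta-2}$. Moreover $|z_{ij}-z|\le C$ and $|z_{ij}'-z'|\le d_V+d_V(g)$. Hence
$$|\psi_{ij}'-\lambda'|\le C\lambda\Big(\frac{h+\tau'}{\tau^2}+\frac{d_V+d_V(g)}\tau\Big).$$
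Together with \eqref{w1}, this gives
\begin{equation}\label{ell}
|\ell|\le\frac CL,\qquad|\ell'|\le C\,\frac{h+\tau'}{L\tau}+C\,\frac{d_V+d_V(g)}L.
\end{equation}
Consider the function
$$Q:=y+\frac\mu{g'}\,y(g)+\frac w{\lambda_i}+\ell\,(v_k-u).$$
By \eqref{sup} and \eqref{ell}, its last two terms are bounded by $C/L(T)$. Using \eqref{nf}, \eqref{ell}, \eqref{sup} and \eqref{w1}, we have
$$|Q'|\le C|\tau''|+C\,\frac{h+\tau'}{L\tau}+C\,\frac{d_V+d_V(g)}L.$$
By concavity, \eqref{tail} and \eqref{sum},
$$\int_T^{T_1}|Q'|\,dt\le C\Big(\tau'(T)+\frac1{L(T)}+\epsilon\,\tau(T)^\beta\Big).$$
Since $\mu/g'\le5/9$, taking $T$ large and then $\epsilon$ small we get, on $[T,T_1]$,
$$\Big|y+\frac\mu{g'}\,y(g)\Big|\le|y(T)|+\frac59|y(g(T))|+1\le5R_0.$$
So $|y|\le5R_0+\frac59\cdot20R_0<17R_0$, as claimed.

By continuity, $d_X\le17R_0$ on $[0,\infty)$, and \eqref{sup} holds for all $t\ge T$. This proves flocking. Finally, if $D(t)$ had a positive limit, \eqref{HJ} would hold for some fixed $s_0$ and all $s_1>s_0$. Since $1/(L^2\tau)=\tau^{2\beta-3}$, this is impossible when $\int_0^\infty\tau^{2\beta-3}dt=\infty$. In that case $D(t)\to0$, and by Lemma \ref{hull} the velocities converge to a common constant.
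\end{proof}

\begin{thebibliography}{99}
\bibitem{dB} N. G. de Bruijn, On some linear functional equations, \emph{Publ. Math. Debrecen} 1 (1950), 129--134.
\bibitem{CH} Y.-P. Choi and J. Haskovec, Cucker-Smale model with normalized communication weights and time delay, \emph{Kinet. Relat. Models} 10 (2017), 1011--1033.
\bibitem{CL} Y.-P. Choi and Z. Li, Emergent behavior of Cucker-Smale flocking particles with heterogeneous time delays, \emph{Appl. Math. Lett.} 86 (2018), 49--56.
\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), doi:10.1007/s10884-025-10452-4.
\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
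\bibitem{C} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, arXiv:2206.11770.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{DHK} J.-G. Dong, S.-Y. Ha and D. Kim, Interplay of time-delay and velocity alignment in the Cucker-Smale model on a general digraph, arXiv:1812.00857.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{H} J. Haskovec, A simple proof of asymptotic consensus in the Hegselmann-Krause and Cucker-Smale models with renormalization and delay, arXiv:2005.13589.
\bibitem{HRC} J. Haskovec and M. Rodriguez Cartabia, Flocking with finite communication speed: a Doppler-inspired Lyapunov approach, arXiv:2610.33170.
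\bibitem{KM} T. Kato and J. B. McLeod, The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$, \emph{Bull. Amer. Math. Soc.} 77 (1971), 891--937.
\bibitem{LLC} X. Liu, W. Lu and T. Chen, Consensus of multi-agent systems with unbounded time-varying delays, \emph{IEEE Trans. Automat. Control} 55 (2010), 2396--2401.
\bibitem{PT} C. Pignotti and E. Tr\'elat, Convergence to consensus of the general finite-dimensional Cucker-Smale model with time-varying delays, arXiv:1707.05020.
\bibitem{RC} M. Rodriguez Cartabia, The Cucker-Smale model with time delay, arXiv:2008.09530.
\end{thebibliography}

\end{document}
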